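# The Price of a Verifier Pool: Optimal Online Verification Under Error and Cost Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that checks language model responses online must decide which weak verifier to consult and when to pay for a ground-truth oracle. Existing algorithms control false-accept and false-reject rates on arbitrary streams. They do not bound the resulting oracle cost, even when the pool contains a verifier that could do the job alone. We determine how much better than the targets such a verifier must be before an online algorithm can exploit it. For a class of $M$ verification policies, the answer is a factor of order $\ln\ln M/\ln\ln\ln M$. Our algorithm, BMVR (Budgeted Multi-Verifier Routing), meets both error targets on every stream, and meets a cost budget whenever some policy has this margin. Its additive slack does not grow with time. A matching lower bound holds even with free feedback, so no constant margin suffices. Sublinear regret in the actual cost requires a much larger margin, of order $M$. These results rest on an asymptotically exact solution of prediction with expert advice under $m$ growing budgets. For every fixed $m\ge2$, the optimal violation factor is $(1+o(1))\ln^{(2)}M/\ln^{(m+1)}M$, where $\ln^{(j)}$ is the $j$-fold logarithm.

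## 1 INTRODUCTION

Reliable checks of language model outputs are expensive, and cheap checks make mistakes. Selective verification combines the two: a weak verifier settles most responses, and an oracle settles the rest. Kiyani et al. (2026) showed that this can be done while controlling both error rates on an arbitrary stream. Hajihashemi and Shen (2026) extended that guarantee to a pool of weak verifiers with their algorithm OMVV.

Error control alone can be obtained by sending everything to the oracle, so the value of a pool depends on what it saves. Neither work bounds this saving. The regret guarantee of OMVV concerns the squared error of the selected verifier's score plus that verifier's price, and the oracle's price does not appear in it. This leaves a basic question open. If one verifier, with suitable thresholds, stays within the error targets and a cost budget at all times, can an algorithm that does not know which one do the same?

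We show that in general it cannot, and we find the optimal loss. The obstacle is drift in difficulty. The allowance for false accepts grows with the number of incorrect responses, and the allowance for false rejects grows with the number of correct ones. When the proportion of correct responses drifts, one allowance can be renewed many times while the other stands still. No fixed exchange rate between the two errors then works. Nevertheless, the loss grows only doubly logarithmically with the number of candidate policies.

**Contributions.** We prove the following.

I) BMVR controls both errors on every stream while running one verifier per round. It also keeps the total cost, including the oracle, within budget whenever one of $M$ policies beats the targets by a factor $O(\ln\ln M/\ln\ln\ln M)$.

II) This factor is optimal. For the error margin, the upper and lower bounds also agree in their leading constant as the targets become small. If the cost budget is replaced by sublinear regret in cost, the necessary margin rises to order $M$.

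III) For online learning under $m$ growing budgets, we determine the optimal violation factor, with its leading constant, for every fixed $m\ge2$. We also give an $O(\ln m+\ln\ln M)$ bound for all $m$. Neither bound depends on the horizon or needs a Slater condition.

## 2 RELATED WORKS

The verification model is that of Kiyani et al. (2026) and Hajihashemi and Shen (2026). Efficiency guarantees are known when the comparator makes no mistakes: Gangrade et al. (2021) trade mistakes against abstentions, and Balcan et al. (2026) trade soundness against completeness. Kalan et al. (2026) study abstention under class-conditional error constraints in the batch setting. Related tensions between validity and efficiency arise in online conformal prediction (Srinivas, 2025; Gui et al., 2026).

For comparators that do make mistakes, Mannor et al. (2009) showed that no-regret learning under adversarial long-term constraints is impossible in general. Bernstein et al. (2010) drew this conclusion for false-positive and true-positive rates, and Blum et al. (2018) proved a related impossibility for equalized odds. These results exclude matching the comparator exactly, but leave constant factors possible. Positive results usually require the comparator to be feasible in every round or short window (Sinha and Vaze, 2024; Liakopoulos et al., 2019), or depend on a Slater parameter (Castiglioni et al., 2022).

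The closest quantitative results concern budgets fixed in advance. Kesselheim and Singla (2020) obtain the tight factor $\Theta(\log m)$ for $m$ resources, which is constant for fixed $m$. Sarkar et al. (2025) obtain sublinear regret while exceeding a budget by a factor $O(\log T)$. We show that growing budgets behave differently, already for two resources.

We use several standard tools: multiplicative weights (Littlestone and Warmuth, 1994; Freund and Schapire, 1997), random label requests (Cesa-Bianchi et al., 2005), and geometric guessing and exponential prices from load balancing (Aspnes et al., 1997). Sequences of increasingly attractive offers, which our lower bounds repeat and nest, are familiar from online knapsack problems (see Immorlica et al., 2022).

## 3 PROBLEM SETUP

**Stream and oracle:** In round $t$ a query and a response arrive, with a hidden label $g_t\in\{0,1\}$ that equals $1$ if the response is correct. The oracle reveals $g_t$ at cost $1$.

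**Verifier pool:** There are $K$ weak verifiers. Running verifier $k$ costs $c_k\in[0,1]$ and returns a score. The algorithm runs one verifier and chooses $d_t\in\{A,R,Q\}$: accept, reject, or query the oracle and follow its answer. The query, response, scores and label may depend arbitrarily on the past, but not on the algorithm's random choices in the current round.

**Policies:** A policy selects a verifier from the round number, query and response, and then maps these and the score to a decision. We compare with a class $\Pi$ of $M\ge2$ policies. For example, all verifiers combined with all threshold pairs from an $L$-point grid give $M\le KL^2$.

**Problem Statement.**

> **Given:**
> - a verifier pool, an oracle, and a policy class $\Pi$;
> - a false-accept target $\alpha_0\in(0,1)$ and a false-reject target $\alpha_1\in(0,1)$;
> - a cost budget of $\kappa\in(0,1)$ per round.
>
> **Goal:** meet both error targets at all times, and meet the cost budget whenever some policy in $\Pi$ meets all three requirements with a sufficient margin. The margin should be as small as possible.

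## 4 METHODOLOGY

**Cost.** The cost of a round is the price of the verifier, plus $1$ if the oracle is queried. Let $C_t$ be the algorithm's total cost through round $t$. For a policy $\pi$ evaluated on the same stream, write $c_t(\pi)\in[0,2]$ for its cost in round $t$ and $C_t(\pi)$ for its total.

**Error.** Let $f_t^0=\mathbf 1\{g_t=0,d_t=A\}$ and $f_t^1=\mathbf 1\{g_t=1,d_t=R\}$, with running totals $F_t^0$ and $F_t^1$. Define $f_t^g(\pi)$ and $F_t^g(\pi)$ in the same way for policies. If $N_g(t)$ counts the rounds up to $t$ with label $g$, the two error rates are $F_t^g/N_g(t)$.

**Margin.** Fix a slack $s\ge0$. A policy has *error margin* $\gamma$ and *cost margin* $\gamma'$ through round $T$ if, for all $t\le T$,

$$F_t^g(\pi)\le\frac{\alpha_gN_g(t)}{\gamma}+s\quad(g=0,1),\qquad C_t(\pi)\le\frac{\kappa t}{\gamma'}+s. \tag{1}$$

**Growing budgets.** We reduce verification to a game with a set $\Pi$ of $M$ experts and $m$ resources. In round $t$:

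1. The adversary announces budgets $B_t^i\ge B_{t-1}^i\ge0$.
2. The learner picks a distribution $p_t$ on $\Pi$.
3. The adversary reveals all losses $\ell_t^i(\pi)\in[0,1]$.

The learner's load on resource $i$ is $L_t^i=\sum_{\tau\le t}\langle p_\tau,\ell_\tau^i\rangle$. An expert is *feasible through $T$* if $\sum_{\tau\le t}\ell^i_\tau(\pi)\le B_t^i$ for all $i$ and all $t\le T$.

A factor $\gamma$ is *achievable* if some learner guarantees $L_T^i\le\gamma B_T^i+o(T)$ for all $i$ whenever some expert is feasible through $T$. The $o(T)$ term must be uniform over adversaries. Let $\gamma_m^\star(M)$ be the infimum of the achievable factors, and put

$$\Gamma_m(M)=\frac{\ln^{(2)}M}{\ln^{(m+1)}M},\qquad\text{so that}\qquad\Gamma_2(M)=\frac{\ln\ln M}{\ln\ln\ln M}.$$

### 4.1 ALGORITHM

To see the idea, suppose one budget stays at $1$ while another grows through many phases. In each phase we guess how much of the first resource the good expert will use, and we weigh the two losses accordingly. When a guess is refuted, we multiply it by $r$. Each refutation consumes about one budget of the second resource, and the last guess overspends the first by a factor of at most about $r$.

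With $P$ phases, the guesses must start at $1/P$. The two violation factors are then about $\ln P/\ln r$ and $r$, which balance at $\ln P/\ln\ln P$. The number of phases could be arbitrarily large. We therefore insert a weighted-majority trial between phases. Any $O(\ln M)$ trials certify that the good expert has used its entire first budget, so only $P=O(\ln M)$ phases need to be paid for.

The full algorithm applies this idea recursively. Fix $\varepsilon\in(0,1/4]$, let $\lambda=\lceil\log_2M\rceil$, and fix ratios $r_1,\dots,r_{m-1}\ge4^{1/\varepsilon}$. A *phase for resource $i$* that starts in round $t_0$ sets $b=B_{t_0}^i$ and consists of the rounds $t\ge t_0$ with $B_t^i<(1+\varepsilon)b$.

The procedure Monitor$(J)$ protects a set $J$ of resources. In each round its caller also supplies a *focus loss* $z_t(\pi)\ge0$. At the end of a round the monitor may raise an *alarm*. Alarms divide its rounds into *epochs*, and an epoch is *complete* if it ends with an alarm. The counters $Y_{d,i}$ below start at zero, are shared by all monitors with $|J|=d$, and are never reset.

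> **Algorithm 1: Monitor$(J)$, with $d=|J|$**
>
> **If $d=0$:** give each expert probability proportional to $\exp(-\lambda Z/\varepsilon)$, where $Z$ is its focus loss so far in the epoch. Raise an alarm when the learner's focus loss in the epoch reaches $(1+\varepsilon)/(1-\varepsilon)$.
>
> **If $d\ge1$:** start with weights $w\equiv1$, a credit of $0$ and a trial count of $0$. When the credit reaches $1$ or the count reaches $5\lambda$, raise an alarm and reset these three variables. Nothing else is interrupted. Repeat the following *cycle*.
>
> 1. **Trial.** Declare all experts active, and play proportionally to $w$ on the active experts. After each round, deactivate any expert whose focus loss in this trial has reached $1/\lambda$, or whose loss in this trial on some $j\in J$ exceeds $B_t^j$. End the trial once the active experts hold at most half of the weight. Then halve the weights of the inactive experts and add $1$ to the count.
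> 2. **Phases.** For each $i\in J$ in turn, run a phase for $i$. During it, follow a new Monitor$(J\setminus\{i\})$, whose epochs we call *steps*. At the start of each step set the guess $u=\min\{1,\,r_d^{Y_{d,i}/b}/\lambda\}$. Throughout the step, supply the focus loss
> $$z_t'=\varepsilon\,\frac{z_t}{u}+(1-\varepsilon)\,\frac{\ell_t^i}{(1+\varepsilon)b}. \tag{2}$$
> When the step is completed, add $u$ to the credit. If $u<1$, also add $b$ to $Y_{d,i}$.

The *router* cycles through phases for all $m$ resources. In a phase for $i$, it follows a new monitor for the other $m-1$ resources, with focus loss $\ell_t^i/((1+\varepsilon)b)$.

BMVR runs the router with two resources, one for each label. Cost needs no resource of its own. The more frequent label accounts for at least half of the rounds, so cost can be charged to that label. Let $G$ be the router's factor for $m=2$, given by Lemma 1 in the appendix, and set

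$$\gamma=(1+\varepsilon)^6G,\qquad q=\frac\kappa8,\qquad\omega=\frac qK,\qquad a=\min\Big\{\alpha_0,\alpha_1,\frac\kappa2\Big\},$$

$$h=\frac1\varepsilon\ln\frac{6M+16}{\delta},\qquad B_0=\frac{\lambda^2}{\varepsilon^2}+2h+\omega s,\qquad\xi=\frac{a(1+\varepsilon)^3}{3K\gamma}.$$

> **Algorithm 2: Budgeted Multi-Verifier Routing (BMVR)**
>
> **Require:** targets $\alpha_0,\alpha_1,\kappa$; slack $s$; failure probability $\delta$; accuracy $\varepsilon$.
>
> Let $\hat N_g(t)$ count the audits up to round $t$ that found label $g$. For $t=1,2,\dots$:
>
> 1. **Route:** announce $B_t^g=B_0+\xi\hat N_g(t-1)$ to the router and obtain $p_t$.
> 2. **Decide:** with probability $q$, *audit*: run a uniformly random verifier and set $d_t=Q$. Otherwise draw $\pi\sim p_t$ and follow it.
> 3. **Update:** let $I_t(\pi)$ indicate that an audit ran the verifier that $\pi$ selects. Let $\chi_t$ be a label maximizing $\hat N_g(t)$. Give the router the losses
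> $$\ell_t^g(\pi)=\frac a3\,I_t(\pi)\left[\frac{f_t^g(\pi)}{\alpha_g}+\mathbf 1\{\chi_t=g\}\,\frac{2c_t(\pi)}{\kappa}\right]. \tag{3}$$
> 4. **Fallback:** if no expert is feasible through $t$, query the oracle in all later rounds.

The losses (3) lie in $[0,1]$ and use only observed scores and labels.

## 5 THEORETICAL ANALYSIS

All proofs are in Appendix A.

**Error and cost control.** The first theorem bounds the cost actually paid, including audits and all other oracle queries.

**Theorem 1 (Error and cost control).** *The margin of BMVR satisfies $\gamma\le(1+O(\varepsilon)+o(1))\,\Gamma_2(M)$ as $M\to\infty$. On any stream, with probability at least $1-\delta$, the following hold for all $T$ simultaneously.*

1. *$F_T^g\le\alpha_gN_g(T)+\Delta$ for $g=0,1$.*
2. *If some policy has error margin $\gamma$ and cost margin $4\gamma/\varepsilon$ through $T$, then $C_T\le\kappa T+\Delta$.*

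*The slack is independent of $T$:*

$$\Delta=O\!\left(\frac\gamma a\Big(s+\frac{K(\ln^2M+\ln(1/\delta))}{\kappa\varepsilon^2}\Big)\right).$$

The weak dependence on $M$ allows comparators that change with the stream. For instance, $\Pi$ may contain every schedule that changes its verifier and grid thresholds at most $S\ge1$ times within the first $T_0$ rounds. The margin is then $O(\ln S+\ln\ln(KLT_0))$.

**Optimality.** In the next two theorems, the verifiers are free, each policy follows one verifier, $M=K$, and $s=0$. The algorithm may know $T$, see all scores, and see each label after deciding.

**Theorem 2 (Necessary margin).** *Let $\sigma=1-\alpha_0-\alpha_1-\kappa>0$ and $\varepsilon\in(0,1)$. For every sufficiently large $K$ there is $c>0$ such that the following holds for all large $T$ and every algorithm. There is a fixed stream of length $t\le T$ on which some verifier never queries the oracle and has error margin $(1-\varepsilon)\sigma\,\Gamma_2(K)$, yet*

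$$\max\big\{\mathbb EF_t^0-\alpha_0N_0(t),\ \ \mathbb EF_t^1-\alpha_1N_1(t),\ \ \mathbb EC_t-\kappa t\big\}\ge cT.$$

The optimal error margin therefore lies between $(\sigma-o(1))\Gamma_2(M)$ and $(1+o(1))\Gamma_2(M)$. If one common margin is used for errors and cost, its optimal value is $\Theta(\Gamma_2(M))$. The condition $\sigma>0$ is necessary, since otherwise choosing among $A$, $R$ and $Q$ at random meets all three requirements.

**Regret.** One might hope to dispense with the budget and match the cheapest policy that meets the error targets. This requires a far larger margin.

**Theorem 3 (Cost regret).** *Let $1\le\gamma<(1-\alpha_0-\alpha_1)K$. There is $c>0$ such that the following holds for all large $T$ and every algorithm. There is a fixed stream of length $t\le T$ on which every verifier has error margin $\gamma$, yet*

$$\max\big\{\mathbb EF_t^0-\alpha_0N_0(t),\ \ \mathbb EF_t^1-\alpha_1N_1(t),\ \ \mathbb EC_t-\min_kC_t(k)\big\}\ge cT.$$

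*Conversely, with this feedback, one can control both errors while having regret $O(\sqrt{T\ln K})$ in cost against every verifier of error margin $K$.*

The impossibility already applies to $K=2$, $\gamma=1$ and $\alpha_0=\alpha_1=0.2$. These are the pool size and targets in the main experiments of Hajihashemi and Shen (2026).

**Growing budgets.** Further requirements, such as separate error targets for each subject, add resources to the game. Each additional resource adds one logarithm to the denominator.

**Theorem 4 (Optimal factor for growing budgets).**

1. *For every fixed $m\ge2$, $\ \gamma_m^\star(M)=(1+o(1))\,\ln^{(2)}M/\ln^{(m+1)}M$ as $M\to\infty$.*
2. *For all $m\ge1$ and $M\ge2$, $\ \gamma_m^\star(M)\le14+18\ln(1+12m\ln M)$.*

*Both upper bounds hold with additive slack independent of the horizon.*

## 6 CONCLUSION

A pool of verifiers can be combined online with guarantees on both errors and on the actual cost. The optimal price is a margin of order $\ln\ln M/\ln\ln\ln M$ when a cost budget is given, whereas matching the best cost requires a margin of order $M$.

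The results are worst-case and asymptotic, and we report no experiments. The lower-order terms in BMVR are large, and its running time is linear in $M$. The hard streams have extreme drift in the proportion of correct responses. Some drift is necessary: with fixed proportions, all budgets grow in step and can be merged into one loss at a constant price. The exact dependence of the leading constant on $(\alpha_0,\alpha_1,\kappa)$ remains open.

## A Proofs

### A.1 Proof of Theorem 1

We first analyze the router, which is deterministic, and then account for the random audits.

**Lemma 1 (Routing guarantee).** *Fix $m\ge2$ and $\varepsilon\in(0,1/4]$, and suppose all budgets are at least $\lambda^m/\varepsilon^2$. For suitable ratios $r_d$, the router has $L_T^i\le GB_T^i$ for all $i$ whenever some expert is feasible through $T$. Here $G\ge1$ depends only on $m,\varepsilon,M$, and as $M\to\infty$,*

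$$G\le\Big(\frac{(1+3\varepsilon)^2}{1-\varepsilon}+o(1)\Big)\Gamma_m(M).$$

The proof uses four claims. Fix an expert $\pi^\star$ that is feasible through $T$, and consider only rounds up to $T$. Define

$$n_d=\frac{\ln\lambda}{\ln r_d},\qquad A_0=1+3\varepsilon,\qquad A_d=\frac{15\,d\,r_dA_{d-1}}{\varepsilon}.$$

We use the following three facts.

- A monitor with $|J|=d$ receives focus losses of at most $\varepsilon^2\lambda^{-d-1}$ per round. For $d=m-1$ this follows from the lower bound on the budgets. It passes from $d$ to $d-1$ because (2) is a convex combination and $u\ge1/\lambda$.
- The counter $Y_{d,i}$ increases by $b$ only when $Y_{d,i}<n_db$. Hence $Y_{d,i}\le(n_d+1)b$ throughout each phase that uses it.
- Each trial and each step lies within one epoch of the monitor that runs it, since alarms occur only when a trial or step ends.

**Claim 1 (Trials).** *In one trial, up to any round $t$, the learner's focus loss is at most $4/\lambda$ and its loss on each $j\in J$ is at most $4B_t^j$.*

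*Proof.* During the trial, the active experts hold more than half of the weight. Each is therefore played with at most twice its normalized weight, which is fixed throughout the trial. While active, an expert collects focus loss at most $2/\lambda$, and loss at most $B_t^j+1\le2B_t^j$ on $j$. Sum over experts. ∎

**Claim 2 (Sound alarms).** *In every complete epoch of every monitor, $\pi^\star$ has focus loss at least $1$.*

*Proof.* Let $d=0$, and let $Z$ and $Z^\star$ be the focus losses of the learner and of $\pi^\star$ in the epoch. Each exponent $\lambda z_t(\pi)/\varepsilon$ lies in $[0,\varepsilon]$, where $e^{-x}\le1-(1-\varepsilon)x$. Comparing the final weight of $\pi^\star$ with the final total weight gives

$$e^{-\lambda Z^\star/\varepsilon}\le M\,e^{-(1-\varepsilon)\lambda Z/\varepsilon}.$$

Since $\ln M\le\lambda$, we get $Z^\star\ge(1-\varepsilon)Z-\varepsilon\ge1$.

Now let $d\ge1$ and use induction. In a complete step, the loss (2) of $\pi^\star$ totals at least $1$. By feasibility, the second term contributes at most $1-\varepsilon$. So the $z$-loss of $\pi^\star$ in that step is at least $u$. This proves the claim for alarms raised by the credit.

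For an alarm raised by the count, each trial has multiplied the total weight by at most $3/4$. The weight of $\pi^\star$ is then at most $M(3/4)^{5\lambda}\le2^{-\lambda}$, so it was halved in at least $\lambda$ trials. A feasible expert can be deactivated only by its focus loss. It therefore had focus loss at least $1/\lambda$ in each of those trials. ∎

**Claim 3 (Loss per epoch).** *In every epoch of a monitor with $|J|=d$, complete or not, the learner's focus loss is at most $A_d$.*

*Proof.* For $d=0$ it is at most $(1+\varepsilon)/(1-\varepsilon)+\varepsilon^2\le1+3\varepsilon$. Let $d\ge1$ and write $r=r_d$. By induction and (2), in any step of a phase for $i$ the learner has

$$z\text{-loss}\le\frac{uA_{d-1}}{\varepsilon},\qquad\text{loss on }i\le(1+3\varepsilon)A_{d-1}b. \tag{4}$$

Fix an epoch and a resource $i\in J$. List in order the steps of this epoch that belong to phases for $i$. For the $l$-th such step, let $\rho_l$ be the value of $Y_{d,i}/b$ at its start. Let $v_l=r^{\rho_l}/\lambda$, which is at least its guess. Since $\rho_1\le n_d+1$, we have $v_1\le r$. Consider a step $l$ that has a successor in the list.

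- If step $l$ is complete, the credit stayed below $1$. Its guess was therefore $v_l$, and $v_{l+1}\le rv_l$. The values $v_l$ of all such steps sum to less than $1$.
- If step $l$ is incomplete, its phase ended. By the next listed step, $b$ has grown by a factor of at least $1+\varepsilon$. The counter is unchanged, because only one monitor with $|J|=d$ runs at a time. Thus $\rho_{l+1}\le\rho_l/(1+\varepsilon)$. If $\rho_l\ge1$, then $r\ge4^{1/\varepsilon}$ gives $v_{l+1}\le v_l/2$. Otherwise $v_{l+1}\le r/\lambda$.

A full trial separates any two phases for $i$. The epoch therefore meets at most $5\lambda$ of them, and the list has at most $5\lambda$ incomplete steps. With $S=\sum_lv_l$ we obtain $S\le r+r+S/2+5r$, so $S\le14r$.

The epoch contains at most $5\lambda$ trials. By Claim 1 and (4), its focus loss is at most $20+14drA_{d-1}/\varepsilon\le A_d$. ∎

Call the learner's loss on $j$ *principal* if it occurs in a complete step with $u<1$ of some Monitor$(\{j\})$. Call all other loss on $j$ *residual*. Each such step adds $b$ to $Y_{1,j}$, so (4) gives

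$$\text{principal loss on }j\le(1+3\varepsilon)^2Y_{1,j}\le(1+3\varepsilon)^2(n_1+1)B_T^j. \tag{5}$$

Let $R=\max_{2\le d\le m-1}A_{d-1}(n_d+1)$, with $R=0$ if $m=2$. Until the end of the proof of Lemma 1, constants in $O(\cdot)$ may depend on $m$ and $\varepsilon$.

**Claim 4 (Residual loss).** *Suppose a monitor with $|J|=d\ge1$ has $E$ epochs and its last round is $t$. Its residual loss on each $j\in J$ is $O(R+A_{d-1}E)\,B_t^j$.*

*Proof.* Consider one cycle, and let $B$ be the budget of $j$ in its last round. The trial contributes at most $4B$.

A phase has at most $n_d+1$ steps with $u<1$, because completing one raises $Y_{d,i}/b$ by $1$. It has at most $E$ steps with $u=1$, because completing one raises an alarm.

If $d=1$, residual loss in the phase comes only from the steps with $u=1$ and at most one incomplete step. By (4) it is $O(E)B$.

If $d\ge2$, the phase for $j$ contributes $O(A_{d-1}(n_d+1+E))B$ by (4). By induction, each other phase contributes $O(R+A_{d-2}(n_d+1+E))B$. In both cases, the cycle contributes $O(R+A_{d-1}E)B$.

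From the start of one cycle to the start of the next, the budget of $j$ grows by a factor of at least $1+\varepsilon$. For each cycle but the last, $B$ is at most the budget at the start of the next cycle. The values of $B$ over all cycles therefore sum to at most

$$B_t^j+B_t^j\sum_{l\ge0}(1+\varepsilon)^{-l}\le\frac{2B_t^j}{\varepsilon}. \tag{6}$$

This proves the claim. ∎

*Proof of Lemma 1.* In a phase of the router, $\pi^\star$ has focus loss below $1$. By Claim 2, the monitor has only one epoch. If the phase is for $j$, its loss on $j$ is at most $2A_{m-1}b$ by Claim 3. Otherwise Claim 4 applies with $E=1$. Summing over the router's cycles as in (6) and adding (5), we may take

$$G=(1+3\varepsilon)^2(n_1+1)+O(R+A_{m-1}).$$

For large $M$, let $x_d=\ln^{(m-d)}\lambda$ and choose $r_d=x_d^{1-\varepsilon}$. Then $x_{d-1}=\ln x_d$, and for $d\ge1$,

$$n_d=\frac{\ln\lambda}{(1-\varepsilon)x_{d-1}},\qquad A_d=O\big(x_d^{1-\varepsilon/2}\big).$$

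Hence $R=O(x_1^{-\varepsilon/2}\ln\lambda)$ and $A_{m-1}=O((\ln\lambda)^{1-\varepsilon/2})$. Both are $o(n_1)$, because $x_1=e^{x_0}$ and $x_0\le\ln\ln\lambda$. Finally, $\ln\lambda/x_0=(1+o(1))\Gamma_m(M)$. ∎

We now turn to the audits.

**Claim 5 (Time-uniform concentration).** *Let $X_t\in[0,1]$ be adapted, with conditional means $\mu_t$. With probability at least $1-2e^{-\varepsilon h}$, for all $T$,*

$$\sum_{t\le T}X_t\le(1+\varepsilon)\Big(\sum_{t\le T}\mu_t+h\Big),\qquad\sum_{t\le T}\mu_t\le(1+\varepsilon)\Big(\sum_{t\le T}X_t+h\Big).$$

*Proof.* By convexity, $\exp\big(\theta\sum X_t-(e^\theta-1)\sum\mu_t\big)$ is a nonnegative supermartingale for every real $\theta$. By Ville's inequality, it ever exceeds $e^{\varepsilon h}$ with probability at most $e^{-\varepsilon h}$. Take $\theta=\pm\varepsilon$, and use $e^\varepsilon-1\le\varepsilon(1+\varepsilon)$ and $1-e^{-\varepsilon}\ge\varepsilon/(1+\varepsilon)$. ∎

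In round $t$, condition on the past and on the current query, response, scores and label. Then $p_t$ is fixed, and each $I_t(\pi)$ has mean $\omega$. Apply Claim 5 to the following sequences, stopped at the fallback:

- the two sequences of increments of $\hat N_g$;
- the $3M$ sequences $I_t(\pi)f_t^0(\pi)$, $I_t(\pi)f_t^1(\pi)$ and $I_t(\pi)c_t(\pi)/2$;
- their three averages under $p_t$;
- the algorithm's own $f_t^0$, $f_t^1$, and half its cost.

These are $3M+8$ sequences, so all the inequalities hold with probability at least $1-\delta$. We work on this event.

**Claim 6 (No early fallback).** *If $\pi$ satisfies (1) through $T$ with $\gamma'=4\gamma/\varepsilon$, then the fallback is not triggered by round $T$.*

*Proof.* Suppose it has not been triggered before round $t\le T$, and fix $g$. Let $\tau\le t$ be the last round with $\chi_\tau=g$, or $0$ if there is none. Claim 5 gives

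$$qN_g(t)\le(1+\varepsilon)(\hat N_g(t)+h),$$

$$q\tau\le(1+\varepsilon)\big(\hat N_0(\tau)+\hat N_1(\tau)+2h\big)\le2(1+\varepsilon)(\hat N_g(t)+h).$$

No cost is charged to resource $g$ between rounds $\tau+1$ and $t$. By (1), (3) and Claim 5,

$$\begin{aligned}\sum_{t'\le t}\ell_{t'}^g(\pi)&\le(1+\varepsilon)\left[\frac{a\omega}{3\gamma}\Big(N_g(t)+\frac{\varepsilon\tau}2\Big)+\frac{2\omega s}3+h\right]\\&\le\xi\big(\hat N_g(t)+h\big)+\omega s+\tfrac54h\ \le\ B_t^g.\end{aligned}$$

The last step uses $\xi\le1/3$ and $\hat N_g(t)\le\hat N_g(t-1)+1$. So $\pi$ remains feasible, and the claim follows by induction on $t$. ∎

*Proof of Theorem 1.* The bound on $\gamma$ follows from Lemma 1. Suppose the fallback has not been triggered before round $T$. Then some expert is feasible through $T-1$. Lemma 1 and Claim 5 give

$$L_T^g\le GB_T^g+1\le\frac{a\,\omega N_g(T)}{3(1+\varepsilon)^2}+O(GB_0).$$

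Keep only the error term of (3) to get the first inequality below. Keep only the cost term and sum over $g$ to get the second:

$$\sum_{t\le T}\langle p_t,I_tf_t^g\rangle\le\frac{\omega\alpha_gN_g(T)}{(1+\varepsilon)^2}+O\Big(\frac{GB_0}a\Big),\qquad\sum_{t\le T}\langle p_t,I_tc_t\rangle\le\frac{\omega\kappa T}{2(1+\varepsilon)^2}+O\Big(\frac{GB_0}a\Big).$$

The summands have conditional means $\omega\langle p_t,f_t^g\rangle$ and $\omega\langle p_t,c_t\rangle$. The algorithm's own error and cost have conditional means at most $\langle p_t,f_t^g\rangle$ and $\langle p_t,c_t\rangle+2q$. Applying Claim 5 once in each direction yields

$$F_T^g\le\alpha_gN_g(T)+\Delta,\qquad C_T\le\frac{\kappa T}2+2(1+\varepsilon)qT+\Delta\le\kappa T+\Delta,$$

where $\Delta=O(GB_0/(a\omega))$ has the stated form. No errors occur after the fallback, which proves part 1 for all $T$. Part 2 follows from Claim 6. ∎

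### A.2 Proof of Theorem 2

Let $\gamma=(1-\varepsilon)\sigma\Gamma_2(K)$, which is at least $1$ for large $K$. Put $\mu=\varepsilon\sigma/2$ and $\theta=\alpha_1+\sigma-\mu$, so that $1-\theta=\alpha_0+\kappa+\mu$. Define

$$n=\Big\lceil\frac{\gamma+2}{\sigma-\mu}\Big\rceil,\qquad r=1+\Big\lceil\frac\gamma{\alpha_0}\Big\rceil,\qquad P=\Big\lceil\frac{r^{n-1}+2}{\mu}\Big\rceil.$$

As $K\to\infty$,

$$\ln\ln(n^P)=(1+o(1))\frac{\gamma\ln\gamma}{\sigma-\mu}\le(1+o(1))\frac{1-\varepsilon}{1-\varepsilon/2}\ln\ln K.$$

So $n^P\le K$ for large $K$. Index the verifiers by sequences $(j_1,\dots,j_P)\in[n]^P$, and let any remaining verifiers be copies. For an integer scale $D$, set

$$v_l=D(n+1)^l,\qquad V_l=\Big\lceil\frac\gamma{\alpha_1}\sum_{l'\le l}v_{l'}\Big\rceil,\qquad U=V_P+nv_P,\qquad u_j=Ur^{j-1}.$$

Call a round *easy* if every verifier decides it correctly. The stream starts with $u_n$ easy rounds of label $0$ and continues with at most $P$ stages.

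Stage $l$ first adds easy rounds of label $1$ until $N_1=V_l$. It then runs batches $j=1,\dots,n$. In batch $j$, a verifier accepts if $j<j_l$ and rejects otherwise. A round of the batch gets label $1$ if the algorithm rejects it with probability at least $\theta$, and label $0$ otherwise. This probability is taken over all of the algorithm's coins, given the stream built so far and the current scores. The resulting stream is therefore deterministic.

A batch ends in one of two ways:

- If it collects $u_j$ labels $0$, the stage ends.
- If it collects $v_l$ labels $1$, the next batch starts. When $j=n$, the whole stream stops instead.

The easy rounds can always be added, since $V_{l+1}\ge V_l+v_{l+1}-1\ge V_l+nv_l$.

**Claim 1 (A good verifier).** *Let $j_l$ be the last batch of stage $l$, and let it be arbitrary for stages that do not occur. Then verifier $(j_1,\dots,j_P)$ has error margin $\gamma$.*

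*Proof.* It makes at most $v_l$ false rejects in stage $l$, all after $N_1$ has reached $V_l$. By the definition of $V_l$, its false rejects never exceed $\alpha_1N_1/\gamma$.

Its false accepts in stage $l$ number at most $\sum_{j<j_l}u_j\le u_{j_l}/(r-1)\le\alpha_0u_{j_l}/\gamma$. Every earlier stage contains at least $u_{j_l}$ labels $0$, which cover its own false accepts. The initial $u_n$ rounds cover those of the current stage. ∎

**Claim 2 (A violated requirement).** *At the end of the stream, the maximum in Theorem 2 is at least $D/2$.*

*Proof.* Suppose the stream stops because all $n$ batches of stage $l$ collected $v_l$ labels $1$. Then $\mathbb EF_t^1\ge\theta nv_l$ and $N_1(t)=V_l+nv_l$. Also $\alpha_1V_l\le\gamma(1+1/n)v_l+1$ and $n\ge\gamma$. Therefore

$$\mathbb EF_t^1-\alpha_1N_1(t)\ge\big((\sigma-\mu)n-\gamma-1\big)v_l-1\ge v_l-1\ge D.$$

Otherwise all $P$ stages end by collecting labels $0$, and the batches contain $H\ge PU$ such labels. Each of these rounds is accepted or sent to the oracle with probability above $1-\theta$. Since $N_0(t)=u_n+H$ and $N_1(t)\le U$,

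$$\big(\mathbb EF_t^0-\alpha_0N_0(t)\big)+\big(\mathbb EC_t-\kappa t\big)\ge\mu H-u_n-U\ge U\ge D.$$

One of the two terms is at least $D/2$. ∎

The stream has length at most $C'D$, where $C'$ depends on neither $D$ nor the algorithm. Taking $D=\lfloor T/C'\rfloor$ proves the theorem. ∎

### A.3 Proof of Theorem 3

Choose $\theta$ with $\alpha_0+\gamma/K<\theta<1-\alpha_1$, and put $\mu=1-\alpha_1-\theta>0$. Start with $\lceil\gamma D/\alpha_0\rceil$ easy rounds of label $0$. Then run batches $k=1,\dots,K$. In batch $k$, verifier $k$ accepts and all others query the oracle.

A round of a batch gets label $0$ if the algorithm accepts it with probability at least $\theta$, and label $1$ otherwise. The batch ends after $D$ labels $0$. If it first collects $W=\lceil2(t_0+D)/\mu\rceil$ labels $1$, where $t_0$ is the number of rounds before the batch, the whole stream stops. Each verifier makes no false rejects and at most $D$ false accepts, so each has error margin $\gamma$.

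If the stream stops with $W$ labels $1$ in batch $k$, then $C_t(k)\le t_0$, $N_1(t)\le t_0+W$, and $\mathbb EF_t^1+\mathbb EC_t\ge(1-\theta)W$. Hence

$$\big(\mathbb EF_t^1-\alpha_1N_1(t)\big)+\big(\mathbb EC_t-C_t(k)\big)\ge\mu W-2t_0\ge2D.$$

Otherwise every batch has $D$ labels $0$, and

$$\mathbb EF_t^0-\alpha_0N_0(t)\ge\big((\theta-\alpha_0)K-\gamma\big)D-1=\Omega(D).$$

The length is $O(D)$ in both cases, so we may take $D$ proportional to $T$.

For the converse, discard a verifier as soon as it loses error margin $K$. Run exponential weights on the costs of the remaining verifiers, and query the oracle if none remains. Discarding only lowers the total weight, so the usual regret bound holds against every verifier that is never discarded. The algorithm's errors are at most the sum of all verifiers' errors up to their removal. This sum is at most $K(\alpha_gN_g(t)/K+1)=\alpha_gN_g(t)+K$. ∎

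### A.4 Proof of Theorem 4

Adding a constant to all budgets preserves feasibility and changes only the additive slack. The upper bound in part 1 therefore follows from Lemma 1, since $\varepsilon$ is arbitrary.

**Lower bound in part 1.** Fix $\varepsilon\in(0,1)$ and let $\gamma=(1-\varepsilon)^3\Gamma_m(M)$. Put $a_{m-1}=2\gamma$, $a_{d-1}=\ln a_d$ for $2\le d\le m-1$, and $a_0=1$. For large $M$, every $a_d$ is at least $1$.

We first use divisible batches. A *$d$-gadget* is an adaptively chosen sequence of batches, between which the budgets of resources $1,\dots,d$ may be raised. Each batch offers actions $1,\dots,d$ and an *exit*. Action $i$ charges a stated amount to resource $i$ alone, and the exit charges a stated *toll*. The learner splits the batch among these options. An *overload* occurs when its load on a resource exceeds $\gamma$ times that resource's budget.

**Claim 1 (Nested gadgets).** *For $0\le d\le m-1$ there is a $d$-gadget with at most $P_d$ batches that has the following properties, from any starting state with positive budgets.*

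1. *Either it stops at an overload, or the learner pays total toll at least $a_d$.*
2. *In both cases, some choice of one option per batch pays toll at most $1$. This choice keeps resources $1,\dots,d$ within their budgets throughout, provided they start within them.*

*Here $P_0=1$ and*

$$\ln\frac{P_d}{P_{d-1}}\le\frac{\gamma\,(\ln a_d+O_\varepsilon(1))}{(1-\varepsilon)^2a_{d-1}}. \tag{7}$$

*Proof.* The $0$-gadget is a single batch with toll $1$. For $d\ge1$, let

$$n=\Big\lceil\frac{\gamma}{(1-\varepsilon)^2a_{d-1}}\Big\rceil,\qquad r=1+\Big\lceil\frac{2a_d}\varepsilon\Big\rceil,\qquad u_j=r^{j-n}.$$

The $d$-gadget proceeds in stages. A stage divides the budget of resource $d$ by $\varepsilon$; call the new budget $B$. It then makes runs $j=1,\dots,n$ of the $(d-1)$-gadget. In run $j$, an old exit with toll $\tau$ is replaced by two options:

- action $d$, with charge $(1-\varepsilon)B\tau$;
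- a new exit, with toll $(r-1)u_j\tau/2$.

If a run stops at an overload, the whole gadget stops. Otherwise the learner has sent old toll at least $a_{d-1}$ through these two options. If at least $\varepsilon a_{d-1}$ of it went through the new exit, the stage ends with *value* $u_j$. If not, the run added more than $(1-\varepsilon)^2a_{d-1}B$ to resource $d$. After $n$ such runs there is an overload, and the gadget stops.

The gadget also ends when the values of its stages sum to at least $1$. The learner has then paid toll at least $\varepsilon a_{d-1}(r-1)/2\ge a_d$. This proves property 1.

For property 2, use the inductive choice within each run. Replace its old exits by action $d$ in the last run of each stage, and by the new exit in all other runs. A stage then adds at most $(1-\varepsilon)B$ to resource $d$, which is the increase in its budget. A stage whose last run is $j$ pays toll at most $\frac{r-1}2\sum_{j'<j}u_{j'}\le u_j/2$. These $u_j$ sum to less than $2$ over all stages, so the total toll is at most $1$.

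Every value is at least $r^{1-n}$, so there are at most $r^{n-1}$ stages. Take $P_d=nr^{n-1}P_{d-1}$. Then $\ln(P_d/P_{d-1})\le(n-1)(1+\ln r)$, which gives (7). ∎

Start all budgets at $1$ and run the $(m-1)$-gadget, charging its toll to resource $m$. Since $a_{m-1}=2\gamma$, the learner ends with an overload, while some sequence of options is feasible.

Let $P=P_{m-1}$. The terms of (7) with $d\ge2$ are $O_\varepsilon(\gamma)$. For $d=1$ and large $M$, we have $\ln a_1=\ln^{(m-1)}(2\gamma)\le\ln^{(m+1)}M$. Hence $\ln P\le(1-\varepsilon+o(1))\ln\ln M$, so $m^P\le M$ for large $M$. We can therefore assign an expert to every sequence of options, with any remaining experts being copies.

It remains to turn batches into rounds. The adversary has finitely many possible plays, so all charges are bounded by some $S$. Replace each batch by $D$ rounds, with losses equal to the charges divided by $S$, and multiply the budgets by $D/S$. The learner's split of a batch is its average probability for each option.

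For any $\gamma_0<\gamma$, some load exceeds $\gamma_0$ times its budget by at least $(\gamma-\gamma_0)D/S$ within $PD$ rounds. Letting $D\to\infty$ shows that $\gamma_0$ is not achievable. Since $\varepsilon$ is arbitrary, part 1 follows.

**Part 2.** We may assume that all budgets are at least $1+m\ln M$. Give each resource its own sequence of *periods*. A period starting in round $t_0$ sets $b=B_{t_0}^i$ and lasts while $B_t^i<2b$. Within it, put $y_t^i=\ell_t^i/(2b)\le1/2$ and $\bar y_t^i=\langle p_t,y_t^i\rangle$.

A period becomes *hot* once its sum of $\bar y_t^i$ exceeds $3$. Its price $\mu_t^i$ is $0$ until then. From the next round, the price starts at $1$ and is multiplied by $1+\bar y_t^i/4$ after each round.

Let $\eta=1/(6m)$. Start with unit weights and play proportionally to them. After round $t$, multiply the weight of $\pi$ by $\exp(-\eta\sum_i\mu_t^iy_t^i(\pi))$, and set it to zero if $\pi$ is not feasible through $t$.

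**Claim 2 (Bounded prices).** *While some expert is feasible, all prices are at most $\bar\mu=1+12m\ln M$.*

*Proof.* Suppose the prices used through round $T$ obey the bound and $\pi^\star$ is feasible through $T$. Then $\eta\sum_i\mu_t^iy_t^i(\pi)\le1$ for all $t\le T$ and all $\pi$.

Let $W_t$ be the total weight before round $t$, and let $\Phi=\ln(W_1/W_{T+1})$. Let $H$ be the number of hot periods so far, and let $\mu_{(l)}$ be the latest price of the $l$-th, including any update after round $T$. Since $1-e^{-x}\ge x/2$ on $[0,1]$ and the price updates telescope,

$$\Phi\ge\frac\eta2\sum_{t\le T}\sum_i\mu_t^i\bar y_t^i=2\eta\sum_l(\mu_{(l)}-1).$$

The expert $\pi^\star$ has $y$-loss at most $1$ in each period, so

$$\Phi\le\ln M+\eta\sum_l\mu_{(l)}\le\ln M+\frac\Phi2+\eta H.$$

In any period, an expert collects $y$-loss at most $3/2$ while its weight is positive. If $W_t\ge W_{t_0}/2$ throughout the period, then $p_t\le2p_{t_0}$ and the learner's $y$-loss is at most $3$. So the total weight halves within every hot period. Periods of the same resource are disjoint, which gives $H\ln2\le m\Phi$ and hence $\eta H\le\Phi/4$.

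It follows that $\Phi\le4\ln M$, and so $\mu_{(l)}\le1+\Phi/(2\eta)\le\bar\mu$. Induction on $T$ completes the proof. ∎

For $0\le y\le1/2$ we have $\ln(1+y/4)\ge2y/9$. The learner's $y$-loss in a period is therefore at most $\frac72+\frac92\ln\bar\mu$. The values $2b$ over the periods of resource $i$ sum to at most $4B_T^i$. Hence $L_T^i\le(14+18\ln\bar\mu)B_T^i$, which proves part 2. ∎
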